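# Dikin's Lemma for Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dikin's lemma says that the weighted projections onto a fixed subspace are bounded over all positive diagonal weights. It is known to fail for the scalings $Z\mapsto WZW$ of semidefinite programming. This paper determines the extent of the failure. For a single linear matrix inequality, the largest norm of a scaled projection with $\operatorname{cond}(W)\le\kappa$ has exact order $1$, $\sqrt\kappa$ or $\kappa$. For a nontrivial subspace, the order is $1$ precisely when the subspace or its orthogonal complement is spanned by a definite matrix. It is $\kappa$ precisely when the subspace and its complement contain nonzero matrices $X$ and $Y$ with $XY=0$. For block diagonal systems we classify the subspaces for which Dikin's lemma holds, and show that all others have growth at least $\sqrt\kappa$. Almost every subspace has no pair $X,Y$ as above. For such subspaces, one constant controls both a $\sqrt\kappa$ upper bound and a global error bound with a square root term, valid for all feasible right-hand sides.

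**Key words:** Scaled projection, condition number, LMIs, error bound.

**AMS subject classification:** 15A12, 65F35, 90C22, 90C31.

## 1 Introduction

Interior point methods repeatedly solve least squares problems whose weights become very unequal. In linear programming the solutions nevertheless stay bounded. By a lemma of Dikin [4], found again by Stewart [13] and Todd [17], every matrix $A$ of full row rank satisfies

$$\chi(A):=\sup\{\|DA^T(ADA^T)^{-1}\| \mid D \text{ positive diagonal}\}<\infty. \tag{1.1}$$

Equivalently, for each subspace $\ell$ of a coordinate space there is a constant $C$ such that $x\in\ell$ and $D(z-x)\in\ell^\perp$ imply $\|x\|\le C\|z\|$, for every positive diagonal $D$.

The number $\chi(A)$ governs the algorithm of Vavasis and Ye [18] and the sensitivity of the central path [7]. Zhang [19] used it to bound the constant in Hoffman's error bound, and Peña, Vera and Zuluaga [11] identified it with a signed Hoffman constant. Forsgren [5] extended (1.1) to diagonally dominant weights. Forsgren and Sporre [6] extended it to nonnegative combinations of finitely many semidefinite matrices.

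The conic error bounds in [19] are obtained without $\chi(A)$. As that paper remarks, citing Sturm and Zhang [15], (1.1) does not extend to the scalings that preserve the semidefinite cone. There are positive results for a fixed program under strict complementarity, such as bounded derivatives along its central path [15] and, with a further injectivity assumption, a well-conditioned form of its Newton equations [3]. Here we ask what remains of (1.1) itself: *for a given subspace, how fast can the scaled projections grow as the scaling degenerates?*

Fix block sizes $n_1,\dots,n_p$ with sum $n$. Let $\mathcal S=\mathcal S_1\oplus\dots\oplus\mathcal S_p$ be the space of real symmetric block diagonal matrices of this shape, $N$ its dimension, and $\mathcal S_+$ its semidefinite cone. We study systems

$$\mathcal F=(B+\mathcal L)\cap\mathcal S_+, \tag{1.2}$$

where $B\in\mathcal S$ and $\mathcal L$ is a subspace. The case $p=1$ is a single linear matrix inequality (LMI), and the case $n_1=\dots=n_p=1$ is a linear system. The following is assumed throughout.

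**Assumption 1** $\{0\}\ne\mathcal L\ne\mathcal S$.

For $W\succ0$ in $\mathcal S$, let $Q(\mathcal L,W)Z$ be the matrix $X\in\mathcal L$ that minimizes the Frobenius norm of $W^{1/2}(X-Z)W^{1/2}$. It is characterized by

$$Z=X+W^{-1}YW^{-1},\qquad X\in\mathcal L,\quad Y\in\mathcal L^\perp. \tag{1.3}$$

We measure conditioning within blocks, by $\operatorname{cond}(W)=\max_j\lambda_{\max}(W_j)/\lambda_{\min}(W_j)$. For $\kappa\ge1$ define

$$\bar\chi(\mathcal L;\kappa)=\sup\{\|Q(\mathcal L,W)\|\mid W\succ0,\ \operatorname{cond}(W)\le\kappa\}.$$

If the rows of $A$ form an orthonormal basis of $\mathcal L$ and $D$ is the map $Z\mapsto WZW$, then $\|Q(\mathcal L,W)\|$ is the norm appearing in (1.1). Clearly $\bar\chi(\mathcal L;\kappa)\ge1$. Also

$$\bar\chi(\mathcal L;\kappa)\le\kappa\qquad\text{if }p=1, \tag{1.4}$$

because the map $Z\mapsto W^{1/2}ZW^{1/2}$ has condition number $\operatorname{cond}(W)$ and conjugates $Q(\mathcal L,W)$ to an orthogonal projector.

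Section 2 finds the order of $\bar\chi(\mathcal L;\kappa)$ for every $\mathcal L$ when $p=1$. Section 3 determines, for any $p$, when it is bounded. Section 4 relates the constant in the $\sqrt\kappa$ bound to a distance to ill-posedness and to error bounds. Section 5 contains closing remarks.

As for notation, $\langle X,Y\rangle=\operatorname{tr}XY$, $\|X\|$ is the Frobenius norm, and $\|X\|_*$ is the sum of the singular values. Linear maps on $\mathcal S$ carry the operator norm. The $j$th block of $X$ is $X_j=\pi_j(X)$. The orthogonal projector onto a subspace $\mathcal M$ is $\Pi_{\mathcal M}$, and subspaces converge when their projectors do. For $V=V_1\oplus\dots\oplus V_p$ with $V_j\subseteq\mathbb R^{n_j}$, we write $\mathcal S(V)$ for the space of matrices in $\mathcal S$ whose range lies in $V$.

## 2 Scaled projections for linear matrix inequalities

The number of blocks is arbitrary until Lemma 2.5.

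**Definition 2.1** Let

$$\rho(\mathcal L)=\min\{\|XY\|_*\mid X\in\mathcal L,\ Y\in\mathcal L^\perp,\ \|X\|=\|Y\|=1\}.$$

The subspace $\mathcal L$ is *regular* if $\rho(\mathcal L)>0$, and *irregular* otherwise.

Note that $\rho(\mathcal L)\le1$, and that $X$ and $Y$ need not be semidefinite. Pairs with $XY=0$ also describe the coisotropic hypersurfaces that Jiang and Sturmfels [8] connect with nonclosed images of the semidefinite cone. The next lemma is the usual dimension count for such hypersurfaces.

**Lemma 2.1** *Among the subspaces of a given dimension $m$, the irregular ones form a closed set of measure zero.*

**Proof.** Closedness follows from compactness of the unit sphere. If $XY=0$ and $V$ is the range of $X$, then $X\in\mathcal S(V)$ and $Y\in\mathcal S(V^\perp)$. For fixed $r_j=\dim V_j$, the triples $(V,X,Y)$ with unit $X\in\mathcal S(V)$ and unit $Y\in\mathcal S(V^\perp)$ form a manifold of dimension

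$$\sum_j\Big[r_j(n_j-r_j)+\tbinom{r_j+1}{2}+\tbinom{n_j-r_j+1}{2}\Big]-2=N-2.$$

For each triple, the subspaces containing $X$ and orthogonal to $Y$ form a manifold of dimension $(m-1)(N-m-1)$. The sum is $m(N-m)-1$. Thus the irregular subspaces are covered by finitely many smooth images of manifolds of smaller dimension than the Grassmannian. □

For regular subspaces, Dikin's lemma holds with a square root loss.

**Theorem 2.1** *If $\mathcal L$ is regular, then $\bar\chi(\mathcal L;\kappa)\le(1+\sqrt\kappa)/\rho(\mathcal L)$ for all $\kappa\ge1$.*

**Proof.** Decompose $Z$ as in (1.3). If $Y=0$, then $X=Z$ and the required bound holds. Otherwise let $\hat Y=W^{-1/2}YW^{-1/2}$. Taking the inner product of (1.3) with $Y$ gives

$$\|\hat Y\|^2=\langle Z,Y\rangle\le\|Z\|\|Y\|.$$

Multiplying (1.3) on the right by $Y$ gives

$$XY=ZY-W^{-1/2}\hat Y^2W^{1/2}.$$

Estimating the last term block by block, we obtain

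$$\rho(\mathcal L)\|X\|\|Y\|\le\|XY\|_*\le\|Z\|\|Y\|+\sqrt\kappa\,\|\hat Y\|^2\le(1+\sqrt\kappa)\|Z\|\|Y\|.$$

Dividing by $\|Y\|$ finishes the proof. □

The lower bounds take more work. For positive definite $G,H\in\mathcal S$, a change of variables in the least squares problem gives

$$G\,\big(Q(\mathcal L,GHG)Z\big)\,G=Q(G\mathcal LG,H)(GZG). \tag{2.1}$$

We use this with $G=t^\Lambda$, where $\Lambda\in\mathcal S$. The space $\mathcal S$ is the orthogonal sum of the *levels*

$$\mathcal E_a=\{Z\in\mathcal S\mid \Lambda Z+Z\Lambda=aZ\},$$

and $t^\Lambda Zt^\Lambda=t^aZ$ for $Z\in\mathcal E_a$. Let $P_a$ be the orthogonal projector onto $\mathcal E_a$. Put $\mathcal L_t=t^\Lambda\mathcal Lt^\Lambda$, so that $\mathcal L_t^\perp=t^{-\Lambda}\mathcal L^\perp t^{-\Lambda}$. By (2.1),

$$P_a\,Q(\mathcal L,t^\Lambda Ht^\Lambda)\,P_b=t^{b-a}P_a\,Q(\mathcal L_t,H)\,P_b. \tag{2.2}$$

The limit in the next lemma is the standard initial subspace, which also underlies layered least squares [18].

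**Lemma 2.2** *(a) As $t\to\infty$, $\mathcal L_t$ converges to a subspace $\mathcal L_\infty$ spanned by matrices that each lie in one level.*

*(b) Suppose that the eigenvalues within each block of $\Lambda$ differ by at most one. If $P_aQ(\mathcal L_\infty,H)P_b\ne0$ for some $H\succ0$ and $b>a$, then there is $c>0$ with $\bar\chi(\mathcal L;\kappa)\ge c\,\kappa^{(b-a)/2}$ for all $\kappa\ge1$.*

**Proof.** Choose coordinates on $\mathcal S$ adapted to the levels, in decreasing order of level, and take a basis of $\mathcal L$ in echelon form. If a basis member $Z$ has highest level $a$, then $t^{-a}t^\Lambda Zt^\Lambda\to P_aZ$. These limits have different pivots and are therefore independent. This proves (a).

In (b) we have $\operatorname{cond}(t^\Lambda Ht^\Lambda)\le t^2\operatorname{cond}(H)$ for $t\ge1$. Since $Q(\cdot,H)$ is continuous, (2.2) with $t^2=\kappa/\operatorname{cond}(H)$ gives the bound for large $\kappa$. For the remaining $\kappa$ use $\bar\chi\ge1$. □

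To find a suitable $H$ we perturb the identity. Let $\mathcal M$ be a subspace, $X\in\mathcal M$, $Y\in\mathcal M^\perp$ and $E\in\mathcal S$. Write $\Pi=\Pi_{\mathcal M}$ and $E\circ Z=EZ+ZE$. For small $s$, the matrix $U=Q(\mathcal M,I+sE)Y$ satisfies the normal equation

$$U+s\,\Pi(E\circ U)+s^2\,\Pi(EUE)=s\,\Pi(E\circ Y)+s^2\,\Pi(EYE).$$

Solving to second order yields

$$\langle X,U\rangle=s\langle E,XY+YX\rangle+s^2\big(\langle X,EYE\rangle-\langle E\circ X,\Pi(E\circ Y)\rangle\big)+O(s^3). \tag{2.3}$$

If $XY=0$, the first order term vanishes, and the two second order terms may cancel. The proof of the next lemma removes this cancellation by a preliminary scaling.

**Lemma 2.3** *Let $\Lambda\in\mathcal S$ be an orthogonal projection matrix. Suppose that $X\in\mathcal M\cap\mathcal E_0$ and $Y\in\mathcal M^\perp\cap\mathcal E_2$ are both nonzero in some block $j$. Then $P_0Q(\mathcal M,H)P_2\ne0$ for some $H\succ0$.*

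**Proof.** The range of $X$ lies in the kernel of $\Lambda$, and the range of $Y$ lies in the range of $\Lambda$. After an orthogonal change of basis in each block, $\Lambda$, $X$ and $Y$ are all diagonal. Choose indices $k,l$ in block $j$ such that the $k$th diagonal entry of $X$ and the $l$th diagonal entry of $Y$ are nonzero. Then $k\neq l$. Put $E=e_ke_l^T+e_le_k^T$.

For positive diagonal $G$ we may replace $(\mathcal M,X,Y)$ by $(G\mathcal MG,GXG,G^{-1}YG^{-1})$. This preserves the hypotheses and the choice of $k,l$. By (2.1) it does not affect the conclusion, since $Z\mapsto GZG$ commutes with $P_0$ and $P_2$.

Take $G=\tau^{\Lambda'}$ with $\Lambda'=\operatorname{diag}(2,4,\dots,2^n)$. The numbers $2^r+2^{r'}$ with $r\le r'$ are distinct, so the nonzero levels of $\Lambda'$ are lines, one of which is spanned by $E$. By Lemma 2.2(a), the limit of $G\mathcal MG$ as $\tau\to\infty$ either contains $E$ or is orthogonal to $E$. Hence $\|\Pi_{G\mathcal MG}E\|^2$ tends to $2$ or to $0$. We may therefore assume that $\|\Pi_{\mathcal M}E\|^2\ne1$.

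Let $\alpha$ and $\beta$ now be the chosen entries of $X$ and $Y$. Then $E\circ X=\alpha E$, $E\circ Y=\beta E$ and $EYE=\beta e_ke_k^T$. The coefficient of $s^2$ in (2.3) is

$$\alpha\beta\,(1-\|\Pi_{\mathcal M}E\|^2)\ne0.$$

Thus $H=I+sE$ works for small $s\ne0$. □

Call a subspace $\mathcal T=\mathcal T_1\oplus\dots\oplus\mathcal T_p$ *facial* if each $\mathcal T_j$ is either $\mathcal S(V_j)$ or its orthogonal complement in $\mathcal S_j$, for some subspace $V_j\subseteq\mathbb R^{n_j}$.

**Lemma 2.4** *Let $\mathcal T$ be facial. Suppose that $X\in\mathcal L\cap\mathcal T$ and $Y\in\mathcal L^\perp\cap\mathcal T^\perp$ are both nonzero in some block. Then there is $c>0$ with $\bar\chi(\mathcal L;\kappa)\ge c\sqrt\kappa$ for all $\kappa\ge1$.*

**Proof.** If $XY=0$, let $\Lambda$ be the projection matrix onto the range of $Y$. Then $X\in\mathcal L_t\cap\mathcal E_0$ and $Y\in\mathcal L_t^\perp\cap\mathcal E_2$ for all $t$, and hence for $t=\infty$. Lemmas 2.3 and 2.2(b) give the stronger bound $c\kappa$.

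Suppose that $XY\ne0$. If $\mathcal T_j=\mathcal S(V_j)$, let $\Lambda_j$ equal $0$ on $V_j$ and $1$ on $V_j^\perp$. In the other case let it equal $1/2$ on $V_j$ and $-1/2$ on $V_j^\perp$. Then $\mathcal T=\mathcal E_{-1}\oplus\mathcal E_0$ and $\mathcal T^\perp=\mathcal E_1\oplus\mathcal E_2$. Consequently

$$P_0X=\lim_{t\to\infty}t^\Lambda Xt^\Lambda\in\mathcal L_\infty,\qquad P_1Y=\lim_{t\to\infty}t\cdot t^{-\Lambda}Yt^{-\Lambda}\in\mathcal L_\infty^\perp.$$

A product $T=(P_aX)(P_bY)$ satisfies $T\Lambda-\Lambda T=(b-a)T$. On block diagonal matrices, the map $T\mapsto T\Lambda-\Lambda T$ has its eigenvalues in $\{-1,0,1\}$. So the products with $b-a\ge2$ vanish, and $XY=(P_0X)(P_1Y)$. Moreover, $XY$ and $YX$ are eigenvectors of this map for the eigenvalues $1$ and $-1$. Hence $E=XY+YX\ne0$.

Apply (2.3) to $\mathcal L_\infty$, $P_0X$ and $P_1Y$. The coefficient of $s$ is $\|E\|^2$, so $P_0Q(\mathcal L_\infty,I+sE)P_1\ne0$ for small $s\ne0$. Lemma 2.2(b) applies. □

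It remains to decide when such a subspace $\mathcal T$ exists.

**Definition 2.2** A subspace of a single block $\mathcal S_j$ is *elementary* if it, or its orthogonal complement in $\mathcal S_j$, is contained in a line spanned by a positive definite matrix.

The following proof uses rank reduction as in Pataki [10], and a continuity argument over the faces of the cone in the spirit of Barvinok [2].

**Lemma 2.5** *Let $p=1$. If $\mathcal L$ is not elementary, then there is a facial $\mathcal T$ with $\mathcal L\cap\mathcal T\ne\{0\}$ and $\mathcal L^\perp\cap\mathcal T^\perp\ne\{0\}$.*

**Proof.** By separation, one of $\mathcal L$ and $\mathcal L^\perp$ contains a nonzero positive semidefinite matrix. The statement is symmetric in the two, so assume that $\mathcal L$ does. Let $q=\dim\mathcal L^\perp\ge1$.

Suppose that no $\mathcal T$ exists. Then for every $V$, either $\mathcal L\cap\mathcal S(V)=\{0\}$ or $\mathcal L+\mathcal S(V)=\mathcal S$. Therefore

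$$\dim(\mathcal L\cap\mathcal S(V))=\max\Big\{0,\tbinom{\dim V+1}{2}-q\Big\}. \tag{2.4}$$

Let $X$ be a nonzero positive semidefinite matrix in $\mathcal L$ of least rank $k$, and let $V$ be its range. Then $\mathcal L\cap\mathcal S(V)=\mathbb RX$, since otherwise we could move from $X$ along an independent direction until the rank drops. By (2.4), $q=\binom{k+1}{2}-1$, so $k\ge2$. Also $k<n$, because $\mathcal L$ is not elementary.

Now (2.4) shows that $\mathcal L$ has no nonzero matrix of rank less than $k$. It also shows that every $k$-dimensional subspace of $\mathbb R^n$ is the range of a matrix in $\mathcal L$, unique up to a scalar. Divide these subspaces into two classes, according as that matrix is semidefinite or indefinite. A limit of unit matrices of rank $k$ in $\mathcal L$ again has rank $k$, and so it has the inertia of all sufficiently late members of the sequence. Hence both classes are closed. The Grassmannian is connected and the first class contains $V$. It follows that *every matrix of rank $k$ in $\mathcal L$ is semidefinite*.

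Choose a $k$-dimensional $V'$ such that $U=V+V'$ has dimension $k+1\ge3$. Let $X'\in\mathcal L$ be positive semidefinite with range $V'$. The matrix $A=X+X'$ is positive definite on $U$. Let $\lambda_1\le\dots\le\lambda_{k+1}$ be the eigenvalues of $X$ relative to $A$ on $U$. The matrix $X-\lambda_2A\in\mathcal L$ is nonzero and has rank at most $k$, so its rank is exactly $k$. Thus $\lambda_1<\lambda_2<\lambda_3$, and $X-\lambda_2A$ is indefinite. This is a contradiction. □

For $p=1$ define the distance to irregularity by

$$\delta(\mathcal L)=\min\{\|\Pi_{\mathcal L}-\Pi_{\mathcal L'}\|\mid\mathcal L'\text{ irregular},\ \dim\mathcal L'=\dim\mathcal L\}\in[0,1].$$

**Lemma 2.6** *Let $p=1$. There is $c_n>0$, depending only on $n$, such that*

$$\bar\chi(\mathcal L;\kappa)\ge c_n\min\{\kappa,1/\delta(\mathcal L)\}$$

*for all $\mathcal L$ and all $\kappa\ge1$, where $1/0=\infty$.*

**Proof.** Fix an orthogonal projection matrix $\Lambda\ne0,I$ and a dimension $m$. For $m$-dimensional subspaces $\mathcal M$ put

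$$\psi(\mathcal M)=\min_{X\in\mathcal E_0,\ \|X\|=1}\operatorname{dist}(X,\mathcal M)+\min_{Y\in\mathcal E_2,\ \|Y\|=1}\operatorname{dist}(Y,\mathcal M^\perp).$$

Let $O_k$ consist of those $\mathcal M$ for which $\|P_0Q(\mathcal M,H)P_2\|>1/k$ for some $H\succ0$ with $\operatorname{cond}(H)\le k$. These sets are open and increase with $k$. By Lemma 2.3 they cover the zero set of the continuous function $\psi$. Compactness gives $k$ and $\eta>0$ such that $\psi(\mathcal M)\le\eta$ implies $\mathcal M\in O_k$. Up to an orthogonal change of basis there are finitely many pairs $(\Lambda,m)$, so $k$ and $\eta$ can be chosen to depend only on $n$.

Write $\delta=\delta(\mathcal L)$. There are unit matrices $X,Y$ with $XY=0$, $\operatorname{dist}(X,\mathcal L)\le\delta$ and $\operatorname{dist}(Y,\mathcal L^\perp)\le\delta$. Let $\Lambda$ project onto the range of $Y$. For $t\ge1$, the maps $Z\mapsto t^\Lambda Zt^\Lambda$ and $Z\mapsto t^2t^{-\Lambda}Zt^{-\Lambda}$ have norm $t^2$, and they fix $X$ and $Y$ respectively. Hence $\psi(\mathcal L_t)\le2t^2\delta$.

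Take $t^2=\min\{\kappa/k,\ \eta/(2\delta)\}$. If $t\ge1$, then $\mathcal L_t\in O_k$, and (2.2) gives $\bar\chi(\mathcal L;\kappa)\ge t^2/k$. If $t<1$, the same inequality follows from $\bar\chi\ge1$. □

We can now state the main result.

**Theorem 2.2** *Let $p=1$. Exactly one of the following holds, the bounds being valid for all $\kappa\ge1$.*

*(i) $\mathcal L$ is elementary, and $\bar\chi(\mathcal L;\kappa)$ is bounded.*

*(ii) $\mathcal L$ is regular but not elementary, and for some $c(\mathcal L)>0$,*

$$c(\mathcal L)\sqrt\kappa\le\bar\chi(\mathcal L;\kappa)\le(1+\sqrt\kappa)/\rho(\mathcal L).$$

*(iii) $\mathcal L$ is irregular, and $c_n\kappa\le\bar\chi(\mathcal L;\kappa)\le\kappa$.*

**Proof.** An elementary subspace is regular, since a definite matrix is invertible. So the three classes are disjoint and exhaustive. Part (ii) follows from Theorem 2.1 and Lemmas 2.4 and 2.5. Part (iii) follows from (1.4) and Lemma 2.6.

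For (i), note that

$$\langle R,A\rangle\ge\lambda_{\min}(A)\|R\|\qquad\text{for }R\succeq0,\ A\succ0. \tag{2.5}$$

If $\mathcal L=\mathbb RA$ with $A\succ0$, then $Q(\mathcal L,W)Z=A\langle R,Z\rangle/\langle R,A\rangle$ with $R=WAW$. If $\mathcal L^\perp=\mathbb RA$, then $Q(\mathcal L,W)Z=Z-R\langle A,Z\rangle/\langle R,A\rangle$ with $R=W^{-1}AW^{-1}$. In both cases $\|Q(\mathcal L,W)\|\le1+\|A\|/\lambda_{\min}(A)$. □

All three cases occur when $\mathcal L$ is spanned by one matrix. The order is $1$ if that matrix is definite, $\sqrt\kappa$ if it is indefinite and nonsingular, and $\kappa$ if it is singular.

If $2\le\dim\mathcal L\le N-2$, then Dikin's lemma fails for *every* $\mathcal L$, and by Lemma 2.1 the order is $\sqrt\kappa$ for almost every $\mathcal L$. Structured problems can be worse. The diagonal matrices, which define the max-cut relaxation, fall under (iii) for $n\ge3$: take $X=e_1e_1^T$ and $Y=e_2e_3^T+e_3e_2^T$.

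## 3 Block diagonal systems

We return to arbitrary $p$, a setting that includes Dikin's lemma itself.

**Definition 3.1** Block $j$ is *linear* if $\pi_j(\mathcal L)$ or $\pi_j(\mathcal L^\perp)$ is contained in a line spanned by a positive definite matrix $A_j$.

In the first case, the $j$th constraint in (1.2) has the form $B_j+x_jA_j\succeq0$, which is one linear inequality in the scalar $x_j$. In the second case the same holds for the dual system. Blocks of size one are always linear.

**Lemma 3.1** *If every block is linear, then $\sup_{W\succ0}\|Q(\mathcal L,W)\|<\infty$.*

**Proof.** Normalize $\|A_j\|=1$, and let $\ell\subseteq\mathbb R^p$ be the image of $\mathcal L$ under $X\mapsto(\langle A_j,X_j\rangle)_j$. Given (1.3), put $x_j=\langle A_j,X_j\rangle$ and $y_j=\langle A_j,Y_j\rangle$. For any $X'\in\mathcal L$, one of $X'_j$ and $Y_j$ is a multiple of $A_j$, so $\langle X'_j,Y_j\rangle=\langle A_j,X_j'\rangle y_j$. Hence $x\in\ell$ and $y\in\ell^\perp$.

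If $\pi_j(\mathcal L)\subseteq\mathbb RA_j$, take the inner product of block $j$ of (1.3) with $R_j=W_jA_jW_j$. This gives

$$x_j+d_jy_j=z_j,\qquad d_j=1/\langle R_j,A_j\rangle,\quad z_j=d_j\langle R_j,Z_j\rangle.$$

Otherwise $Z_j=X_j+y_jR_j$ with $R_j=W_j^{-1}A_jW_j^{-1}$, and the inner product with $A_j$ gives

$$x_j+d_jy_j=z_j,\qquad d_j=\langle R_j,A_j\rangle,\quad z_j=\langle A_j,Z_j\rangle.$$

In both cases $d_j>0$ and, using (2.5), $|z_j|\le\|Z_j\|/\lambda_{\min}(A_j)$. By Dikin's lemma for $\ell$, all $|x_j|$, and hence all $|d_jy_j|$, are at most $C\|Z\|$ with $C$ independent of $W$. In the first case $\|X_j\|=|x_j|$. In the second, (2.5) gives $\|X_j\|\le\|Z_j\|+|d_jy_j|/\lambda_{\min}(A_j)$. □

No coupling between blocks produces further examples.

**Theorem 3.1** *The projections $Q(\mathcal L,W)$ are bounded over all $W\succ0$ if and only if every block is linear. If some block is not linear, then there is $c(\mathcal L)>0$ with $\bar\chi(\mathcal L;\kappa)\ge c(\mathcal L)\sqrt\kappa$ for all $\kappa\ge1$.*

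**Proof.** By Lemma 3.1, only the last assertion needs proof. For a block $i$ and a facial subspace $\mathcal T$ of the sum of the other blocks, put

$$\mathcal N_i(\mathcal T)=\pi_i\big(\mathcal L\cap(\mathcal S_i\oplus\mathcal T)\big).$$

Let $\mathcal T^\perp$ denote the complement of $\mathcal T$ within those other blocks. A matrix in $\mathcal S_i$ is orthogonal to $\mathcal N_i(\mathcal T)$ exactly when it lies in $\mathcal L^\perp+\mathcal T^\perp$. So the complement of $\mathcal N_i(\mathcal T)$ in $\mathcal S_i$ is $\pi_i(\mathcal L^\perp\cap(\mathcal S_i\oplus\mathcal T^\perp))$.

If some $\mathcal N_i(\mathcal T)$ is not elementary, Lemma 2.5 gives a facial $\mathcal T_i\subseteq\mathcal S_i$ and two nonzero matrices in $\mathcal S_i$. These lift to $X\in\mathcal L\cap(\mathcal T_i\oplus\mathcal T)$ and $Y\in\mathcal L^\perp\cap(\mathcal T_i\oplus\mathcal T)^\perp$, and Lemma 2.4 gives the bound. We therefore assume that all these subspaces are elementary, for every block, and that block $i$ is not linear. We shall derive a contradiction.

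In a block of size at least two there are four kinds of elementary subspace: zero, a line spanned by a definite matrix, the hyperplane orthogonal to such a line, and the full block. Two positive definite matrices have a positive inner product, so

$$\text{an elementary line never lies in an elementary hyperplane.} \tag{3.1}$$

Since block $i$ is not linear, $n_i\ge2$. Moreover, $\mathcal N_i(\{0\})$ is zero or a line, while $\pi_i(\mathcal L)$ is a hyperplane or full. Add the other blocks one at a time. We find a block $j\ne i$ and a sum $\mathcal T$ of whole blocks other than $i,j$ such that $\mathcal N_i(\mathcal T)$ is zero or a line, and $\mathcal N_i(\mathcal T\oplus\mathcal S_j)$ is a hyperplane or full.

Let $\mathcal M$ be the projection of $\mathcal L\cap(\mathcal S_i\oplus\mathcal S_j\oplus\mathcal T)$ onto $\mathcal S_i\oplus\mathcal S_j$. For $k\in\{i,j\}$ put $\mathcal K_k=\mathcal M\cap\mathcal S_k$ and $\mathcal U_k=\pi_k(\mathcal M)$. These four subspaces have the form $\mathcal N_k(\cdot)$ and so are elementary. The relation $\mathcal M$ induces an isomorphism

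$$\mathcal U_i/\mathcal K_i\cong\mathcal U_j/\mathcal K_j.$$

By (3.1) and the choice of $j$, the common dimension $d$ is at least $2$. Hence $n_j\ge2$, and each pair $(\mathcal K_k,\mathcal U_k)$ is of type (zero, hyperplane), (line, full) or (zero, full).

For facial $\mathcal T_j\subseteq\mathcal S_j$, the elementary subspace $\mathcal N_i(\mathcal T\oplus\mathcal T_j)$ lies between $\mathcal K_i$ and $\mathcal U_i$. Under the isomorphism it corresponds to the image of $\mathcal T_j\cap\mathcal U_j$ in $\mathcal U_j/\mathcal K_j$. Take orthonormal $u,w\in\mathbb R^{n_j}$ and the nested facial subspaces

$$\mathcal T_j'=\mathbb R\,uu^T\ \subseteq\ \mathcal T_j''=(\mathbb R\,ww^T)^\perp.$$

If $\mathcal U_j$ is full, the image for $\mathcal T'_j$ has dimension $1$, because $uu^T\notin\mathcal K_j$. If $\mathcal K_j$ is zero, the image for $\mathcal T''_j$ has dimension $d-1$, because $ww^T\notin\mathcal U_j^\perp$.

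At least one of these cases applies. So an elementary subspace lies strictly between $\mathcal K_i$ and $\mathcal U_i$, and (3.1) forces this pair to be of type (zero, full). Exchanging $i$ and $j$, the same holds for $(\mathcal K_j,\mathcal U_j)$. But then $d\ge3$ and both cases apply. They give an elementary line inside an elementary hyperplane of $\mathcal S_i$, contrary to (3.1). □

Together with Theorem 2.1, this shows that the order is exactly $\sqrt\kappa$ for every regular subspace with a block that is not linear.

For irregular subspaces, the losses in different blocks can multiply. Take $p$ blocks of size two, and let $\mathcal L$ consist of the matrices with $X_j=\operatorname{diag}(x_{j-1},x_j)$, where $x_0=0$. Let $Z=e_1e_1^T$ and

$$W_j=\varepsilon^j\begin{pmatrix}2t^2&t\\ t&1\end{pmatrix},\qquad t\ge1,$$

so that $\operatorname{cond}(W)\le9t^2$. Divide the $j$th normal equation by $\varepsilon^{2j}$ and let $\varepsilon\to0$. The equations tend to the nonsingular system $x_1=t^2$, $x_j=-t^2x_{j-1}$ for $j\ge2$. Hence $\bar\chi(\mathcal L;\kappa)\ge(\kappa/9)^p$, and the restriction $p=1$ in Theorem 2.2 is needed.

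## 4 The condition number and an error bound

Theorem 2.2 suggests

$$\chi_{1/2}(\mathcal L):=\sup_{\kappa\ge1}\ \bar\chi(\mathcal L;\kappa)/\sqrt\kappa$$

as a semidefinite counterpart of $\chi(A)$. For linear systems, the subspace version of $\chi(A)$ is a signed form of the Grassmann condition number of Amelunxen and Bürgisser [1]; see [11]. The next theorem is an analogue for LMIs.

Its proof uses the inequality of Powers and Størmer [12], that $\|A^{1/2}-C^{1/2}\|^2\le\|A-C\|_*$ for $A,C\succeq0$, in the way it is used to distinguish two quantum states.

**Theorem 4.1** *Let $p=1$ and let $\mathcal L$ be regular. Then*

$$\frac{c_n}{\sqrt{\delta(\mathcal L)}}\le\chi_{1/2}(\mathcal L)\le\frac{2}{\rho(\mathcal L)}\le\frac{72}{\delta(\mathcal L)^2}.$$

**Proof.** The first inequality is Lemma 2.6 with $\kappa=1/\delta(\mathcal L)$, and the second follows from Theorem 2.1. For the third we show that $\delta(\mathcal L)\le6\sqrt\rho$, where $\rho=\rho(\mathcal L)$. We may assume that $\rho<1/36$.

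Let $X,Y$ attain the minimum in Definition 2.1, and put $|X|=(X^2)^{1/2}$. The products $|X||Y|$ and $XY$ differ by orthogonal factors, so $\operatorname{tr}|X||Y|\le\rho$. Let $P$ project onto the span of the eigenvectors of $X^2-Y^2$ with positive eigenvalues. Then

$$2-2\rho\le\big\||X|-|Y|\big\|^2\le\operatorname{tr}\big((2P-I)(X^2-Y^2)\big)=2-2\|(I-P)X\|^2-2\|PY\|^2.$$

It follows that $PXP$ and $(I-P)Y(I-P)$ are within $\sqrt{2\rho}$ of $X$ and $Y$. They are orthogonal projections of $X$ and $Y$, so their normalizations $X',Y'$ are within $\varepsilon=2\sqrt\rho$ of $X,Y$. Also $X'Y'=0$.

Let $\mathcal R_1$ be the plane rotation of $\mathcal S$ taking $X$ to $X'$. Let $\mathcal R_2$ be the plane rotation taking $\mathcal R_1Y$ to $Y'$. Both $\mathcal R_1Y$ and $Y'$ are orthogonal to $X'$, so $\mathcal R_2$ fixes $X'$. Thus $\mathcal L'=\mathcal R_2\mathcal R_1\mathcal L$ is irregular. We have $\|\mathcal R_1-I\|\le\varepsilon$ and $\|\mathcal R_2-I\|\le2\varepsilon$, so every unit vector of $\mathcal L$ is within $3\varepsilon$ of $\mathcal L'$. Since the dimensions agree, $\|\Pi_{\mathcal L}-\Pi_{\mathcal L'}\|\le3\varepsilon$. □

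In [19], $\chi(A)$ gives an error bound for linear systems that does not depend on the right-hand side. The number $1/\rho(\mathcal L)$ plays the same part here. Following that paper, we measure constraint violation by

$$v(Z)=\operatorname{dist}(Z,B+\mathcal L)+\operatorname{dist}(Z,\mathcal S_+)$$

and argue from the optimality conditions for the projection onto $\mathcal F$.

**Theorem 4.2** *Let $p$ be arbitrary and let $\mathcal L$ be regular. For every $B$ with $\mathcal F\ne\emptyset$ and every $Z\in\mathcal S$,*

$$\operatorname{dist}(Z,\mathcal F)\le\frac{5\,v(Z)+\sqrt{\|Z\|\,v(Z)}}{\rho(\mathcal L)}.$$

**Proof.** First let $Z\in B+\mathcal L$, and suppose that $\mathcal F$ contains a positive definite matrix. Write $Z=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$, so that $v=v(Z)=\|Z_-\|$. Let $\bar X$ be the projection of $Z$ onto $\mathcal F$. Put $X=\bar X-Z\in\mathcal L$, and assume that $d=\|X\|>0$.

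The Karush–Kuhn–Tucker conditions give $S\succeq0$ and $Y\in\mathcal L^\perp$ with $S=X+Y$ and $\bar XS=0$. Then $S\ne0$ and $d^2=\langle X,S\rangle=-\langle Z,S\rangle$. Hence

$$d^2+\langle Z_+,S\rangle=\langle Z_-,S\rangle\le v\|S\|.$$

Apply Hölder's inequality for Schatten norms, with exponents $4,2,4$, to $Z_+^{1/2}(Z_+^{1/2}S^{1/2})S^{1/2}$. This gives

$$\|Z_+S\|_*\le\big(\|Z_+\|\,\langle Z_+,S\rangle\,\|S\|\big)^{1/2}\le\sqrt{\|Z\|v}\,\|S\|.$$

Since $XY=Z_-S-Z_+S-X^2$ and $\|S\|\le d+\|Y\|$, we obtain

$$\rho(\mathcal L)\,d\,\|S\|\le d^2+\|XY\|_*\le\big(3v+\sqrt{\|Z\|v}\big)\|S\|.$$

Therefore

$$\operatorname{dist}(Z,\mathcal F)\le\big(3v+\sqrt{\|Z\|v}\big)/\rho(\mathcal L). \tag{4.1}$$

If $\mathcal F$ contains no positive definite matrix, apply (4.1) to $B+\varepsilon I$ and $Z+\varepsilon I$. The resulting projections stay bounded as $\varepsilon\downarrow0$, and their cluster points lie in $\mathcal F$. So (4.1) still holds.

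For general $Z$, let $Z'$ be its projection onto $B+\mathcal L$. Then $\|Z-Z'\|\le v(Z)$, $v(Z')\le v(Z)$ and $\|Z'\|\le\|Z\|+v(Z)$. Apply (4.1) to $Z'$ and use $\rho(\mathcal L)\le1$. □

The square root term cannot be dropped. For $p=1$ and $n=2$, let $\mathcal L$ be spanned by the nonsingular matrix $E=e_1e_2^T+e_2e_1^T$, and let $B=e_1e_1^T$. Then $\mathcal F=\{B\}$, while $Z=B+sE$ has $v(Z)\le s^2$.

The error bounds of Sturm [14], and the explicit ones of Nishijima, Li and Lourenço [9], need no regularity. Their exponents and constants depend on a facial reduction of the particular feasible set. In Theorem 4.2, regularity gives one constant for all $B$, with no further dependence on the dimension.

Finally we return to the sensitivity problem of [15]. Let $p=1$ and $0<\mu\le1$. Suppose that $B+\mathcal L$ and $C+\mathcal L^\perp$ contain positive definite matrices. The central solution is the unique positive definite pair $X\in B+\mathcal L$, $S\in C+\mathcal L^\perp$ with $XS=\mu I$.

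**Corollary 4.1** *Over all such $B,C$ whose central solution satisfies $\lambda_{\max}(X)\lambda_{\max}(S)\le1$, the supremum of $\|\partial X/\partial B\|$ equals $\bar\chi(\mathcal L;1/\mu)$. It therefore has order $1$, $\mu^{-1/2}$ or $\mu^{-1}$ in the three cases of Theorem 2.2.*

**Proof.** The derivative $\dot X$ in a direction $Z$ satisfies $Z-\dot X\in\mathcal L$ and $X^{-1}\dot XX^{-1}\in\mathcal L^\perp$. By (1.3), $\partial X/\partial B=I-Q(\mathcal L,X^{-1})$. A projection $Q\ne0,I$ on a Euclidean space satisfies $\|I-Q\|=\|Q\|$; see [16]. The normalization says that $\operatorname{cond}(X)\le1/\mu$. Every such $X\succ0$ occurs, by taking $B=X$ and $C=\mu X^{-1}$. □

## 5 Conclusions

For a single LMI, the worst scaled projection has order $1$, $\sqrt\kappa$ or $\kappa$, and two algebraic conditions on the subspace decide which. For block diagonal systems, Dikin's lemma holds exactly when every block is linear. For almost every subspace it holds with a factor $\sqrt\kappa$, and the constant in that bound also gives an error bound uniform in the right-hand side.

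The constant $c_n$ comes from compactness and is not explicit. We have not determined the best exponents of $\delta(\mathcal L)$ in Theorem 4.1, nor all the growth rates that irregular subspaces can have when there are several blocks.
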